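# Randomized (1+ε)-Approximate Kernels with Linearly Many Elements for Weighted Node Cover and d-Hitting Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $d\ge2$ and $\varepsilon>0$. Consider a weighted $d$-hitting set problem (node cover when $d=2$) known to have an optimal solution with at most $k$ elements. We reduce it, in randomized polynomial time, to an unweighted $d$-hitting set problem on $O(k)$ elements. With probability at least $1-8^{-k}$, every $\beta$-approximate solution of the reduced problem yields a $(1+\varepsilon)\beta$-approximate solution of the original. For $d\ge3$, the previous linear-element reduction, which is deterministic and unweighted, loses a factor of $d-(d-1)/d$.

We also consider randomized reductions that preserve the yes/no answer. Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, their optimal output size is $\Theta(k^d)$ bits without weights, and $\Theta(k^d\log k)$ bits with integer weights polynomial in $k$. Under that assumption, therefore, the weighted problem has no answer-preserving reduction to an unweighted one on $O(k)$ elements, even for node cover. We leave open whether the unweighted problem with $d\ge3$ has one.

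## 1. Introduction

Node cover has two classical properties. It can be approximated within a factor of two [BE], and an unweighted instance with optimum $k$ can be reduced to one with at most $2k$ nodes [NT]. Gusfield and Pitt [GP] asked what structure is responsible for the first property. Their answer was that one can repeatedly name at most $d$ sets of elements, of any sizes, one of which lies in the optimal solution. This gives a factor of $d$ for a class of subset selection problems, including $d$-hitting set and a problem of sharing resources among jobs.

The second property has been much harder to carry beyond graphs. For unweighted $d$-hitting set, Abu-Khzam [AK] reduced the number of elements to $O(k^{d-1})$. Whether $O(k)$ is possible is a long-standing question in kernelization; see [FLL] for its history. Sheng and Xiao [SX] recently obtained a near-linear number of elements by a randomized exact reduction. A linear number has been reached only at a large loss in accuracy. Fomin, Le, Lokshtanov, Saurabh, Thomassé and Zehavi [FLL] obtain $dk$ elements and lose a factor of $d-(d-1)/d$, close to the factor $d$ available with no reduced problem at all. They obtain a loss of $1+\varepsilon$ for two special cases of $d=3$, cluster vertex deletion and feedback vertex set in tournaments. With weights there is a difficulty already for graphs, because [NT] bounds the weight of the remaining nodes and not their number.

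We show that a structure like that of [GP] also gives the second property, if we allow randomization and a loss of $1+\varepsilon$. There are three parts. First, we give a reduction to $O(k\varepsilon^{-3}d\log d)$ unweighted elements, where $k$ is a given bound on the number of elements in an optimal solution. It applies to weighted node cover, weighted $d$-hitting set and the resource sharing problem. Second, for unweighted $d$-hitting set we show that it suffices to merge elements at random, so that the optimum does not increase. Third, we determine the size of the best randomized answer-preserving reduction up to a constant factor, both without weights and with polynomially bounded integer weights. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. For $d\ge3$ the earlier bounds were $O(k^d\log k)$ bits from the sunflower lemma and, under the same assumption, no $O(k^{d-\eta})$ bits for any $\eta>0$ [DM].

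The earlier ideas that we use are discussed in sections 2.4 and 4.3.

### 1.1. Definitions

A *subset selection problem* $(S,P,w)$ consists of a finite set $S$, positive rational weights $w$, and a polynomially testable predicate $P$ on subsets of $S$ that is preserved by taking supersets. A set satisfying $P$ is a *solution*. We assume that $S$ is a solution and $\emptyset$ is not. A solution is *minimal* if no proper subset is a solution. Any solution can be pruned to a minimal one in a single pass over its elements. We write $\mathrm{opt}$ for the least weight of a solution. Logarithms are to base two, $d\ge2$, $0<\varepsilon\le1$, and $[m]=\{1,\dots,m\}$.

In *$d$-hitting set* we are given a family $F$ of nonempty sets with at most $d$ elements each, and a solution must meet them all. In *shared resource minimization* [GP], each job has at most $d$ *options*, which are arbitrary subsets of $S$. A solution must contain an option of every job. In both problems a solution of weight at most $d\cdot\mathrm{opt}$ can be found in polynomial time [BE], [GP].

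**Definition:** A subset selection problem is *$d$-branching* if for every non-solution $C$ there are at most $d$ sets, none contained in $C$, such that every solution containing $C$ contains one of them.

This is the stepwise $d$-coverability of [GP], required of all solutions rather than only optimal ones. Both problems above are $d$-branching: take the single elements of a set missed by $C$, or the options of a job that $C$ leaves undone.

**Definition:** A *reduction* produces an unweighted problem, with optimum $\mathrm{opt}'$, and a procedure that turns each solution $B$ of it into a solution $H$ of the original problem. A run of the reduction *succeeds* if, for all $B$ simultaneously,
$$\frac{w(H)}{\mathrm{opt}}\le(1+\varepsilon)\,\frac{|B|}{\mathrm{opt}'}.$$
This is the guarantee of a $(1+\varepsilon)$-approximate kernel [LPRS], [FLL].

## 2. A Reduction to Linearly Many Elements

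The reduction replaces each element by a random bundle of unit resources, all drawn from one small pool. Its input includes $k$ and a solution $H_0$ of weight $W\le d\cdot\mathrm{opt}$.

**Algorithm R**

0) Set
$$\delta=\frac{\varepsilon}{3},\qquad c=\Big\lceil\frac{2\log d}{\delta}\Big\rceil,\qquad K=\frac{dkc}{\delta},\qquad u=\frac WK .$$
Let $m$ be the least power of two that is at least $6K/\delta$.

1) For each element $v$ with $w(v)\le W$, make $n(v)=\lfloor w(v)/u\rfloor+c$ uniform draws from $[m]$, and let $\Gamma(v)$ be the set of values drawn. All draws are independent. If $w(v)>W$, set $\Gamma(v)=[m]$.

2) Output the unweighted problem on $[m]$ in which $B$ is a solution if and only if $\{v:\Gamma(v)\subseteq B\}$ satisfies $P$.

Given a solution $B$ of the reduced problem:

3) IF $|B|>K$, THEN return $H=H_0$.

4) Otherwise, prune $\{v:\Gamma(v)\subseteq B\}$ to any minimal solution $H$, and return $H$.

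For a set $T$ we write $n(T)=\sum_{v\in T}n(v)$ and $\Gamma(T)=\bigcup_{v\in T}\Gamma(v)$.

### 2.1. Specializations

For shared resource minimization, step 2 replaces each option $X$ by $\Gamma(X)$. The number of options per job is unchanged.

For $d$-hitting set, a set $\{v_1,\dots,v_j\}$ becomes a job with options $\Gamma(v_1),\dots,\Gamma(v_j)$. Now $B$ contains one of these options if and only if it meets every set $\{r_1,\dots,r_j\}$ with $r_i\in\Gamma(v_i)$. One direction is clear. For the other, if $B$ contains no option, choose each $r_i$ outside $B$. So the reduced problem is again a $d$-hitting set problem, and for fixed $d$ it can be written out in polynomial time. Here we use the point stressed in [GP], that only the number of options matters and not their sizes.

For node cover, an edge $(x,y)$ is replaced by all edges between $\Gamma(x)$ and $\Gamma(y)$. A node that receives a loop lies in every cover, and may be taken and removed.

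### 2.2. Why should algorithm R work?

When $S$ is much larger than $m$, the bundles overlap heavily. A small set $B$ can contain a great many bundles by accident, and whoever solves the reduced problem sees all the bundles before choosing $B$. It appears that these accidents could be used to obtain elements without paying for them.

The pruning in step 4 prevents this. An accident matters only if it occurs inside a minimal solution, and a $d$-branching problem has few minimal solutions of each size, however large $S$ is. Each element of such a solution gives the solver at most $\log d$ bits of choice. The $c$ extra draws in step 1 act as a fee on every element, large enough to offset that choice. An optimal solution pays the fee at most $k$ times.

### 2.3. Accuracy of algorithm R

**Lemma 1:** In a $d$-branching problem, $\sum_T d^{-|T|}\le1$, where $T$ ranges over the minimal solutions.

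**Proof:** Start with $C=\emptyset$. While $C$ is not a solution, add to it one of its at most $d$ sets, chosen uniformly. Fix a minimal solution $T$. A step taken from $C\subseteq T$ stays inside $T$ with probability at least $1/d$, and every step adds an element. So with probability at least $d^{-|T|}$ the process stops at a solution inside $T$, which must be $T$. For different $T$ these events are disjoint. □

**Lemma 2:** Make $n$ independent uniform draws from $[m]$. The probability that the number of distinct values is at most $K$ and also at most $n-j$ is at most $\binom nj(K/m)^j$.

**Proof:** Call a draw a *repeat* if its value has been seen before and at most $K$ distinct values have been seen so far. Whatever the earlier draws were, the next is a repeat with probability at most $K/m$. The event in the lemma requires $j$ repeats, and there are $\binom nj$ choices for their positions. □

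**Theorem 1:** Suppose that $(S,P,w)$ is $d$-branching, that some optimal solution has at most $k$ elements, and that $W\le d\cdot\mathrm{opt}$. Then algorithm R produces $m=O(k\varepsilon^{-3}d\log d)$ elements. With probability at least $1-8^{-k}$, it succeeds and
$$(1-\delta)\,\mathrm{opt}\le u\cdot\mathrm{opt}'\le(1+\delta)\,\mathrm{opt}.$$

**Proof:** The bound on $m$ follows from step 0. Let $I$ be an optimal solution with at most $k$ elements. None of them is heavier than $W$, and $\Gamma(I)$ solves the reduced problem. Hence, whatever the draws,
$$u\cdot\mathrm{opt}'\le u\,n(I)\le w(I)+ukc=\mathrm{opt}+\delta W/d\le(1+\delta)\,\mathrm{opt}.\tag{1}$$

Call a minimal solution $T$ *underpriced* if it has no element heavier than $W$, and
$$|\Gamma(T)|\le K\quad\text{and}\quad|\Gamma(T)|<(1-\delta)\,n(T).$$
Fix a minimal solution $T$ with no such heavy element. Put $n=n(T)$ and $j=\lceil\delta n\rceil$. By lemma 2, $T$ is underpriced with probability at most
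$$\binom nj\Big(\frac Km\Big)^j\le\Big(\frac{eK}{\delta m}\Big)^j\le2^{-\delta n}.$$

We bound $n$ from below in two ways. First, $n\ge c|T|$, so $\delta n/2\ge|T|\log d$. Second, $n\ge w(T)/u\ge W/(du)=kc/\delta$, so $\delta n/2\ge kc/2\ge3k$. Therefore $T$ is underpriced with probability at most $d^{-|T|}8^{-k}$. By lemma 1, with probability at least $1-8^{-k}$ no minimal solution is underpriced.

Suppose this happens, and let $B$ be any solution of the reduced problem. If step 3 returns $H_0$, then $w(H)=uK<u|B|$. If step 4 is executed, then $\Gamma(H)\subseteq B$ and $|B|\le K<m$, so $H$ has no element heavier than $W$. Since $H$ is not underpriced, $w(H)\le u\,n(H)\le u|\Gamma(H)|/(1-\delta)$. In both cases
$$w(H)\le\frac{u|B|}{1-\delta}.\tag{2}$$
Now (1) and (2) show that the run succeeds, because $(1+\delta)/(1-\delta)\le1+\varepsilon$. Taking $B$ optimal in (2) gives the lower bound on $u\cdot\mathrm{opt}'$. □

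With section 2.1, this gives the following.

**Corollary 1:** For fixed $d$ and $\varepsilon$, weighted $d$-hitting set has a randomized $(1+\varepsilon)$-approximate kernel that is unweighted and has $O(k)$ elements. Here $k$ is a given bound on the number of elements in some optimal solution. The same holds for shared resource minimization.

**Corollary 2:** Fix $d$ and $\varepsilon$. Suppose that unweighted $d$-hitting set on at most $m$ elements can be approximated within a factor $\beta$ in time $f(m)$. Then, with $k$ as above, the weighted problem can be approximated within $(1+\varepsilon)\beta$ in time $f(O(k))$ plus a polynomial, with probability at least $1-8^{-k}$.

### 2.4. Earlier uses of hashing

Replacing a weighted element by unit copies is standard [CST]. Representing a set by a union of random bundles is the Bloom filter [Bl]. Lemma 1 is the usual count of the leaves of a bounded search tree. Color coding [AYZ] hashes elements so as to separate one fixed solution. Chitnis et al. [CCE] hash nodes to $O(k)$ colors in order to sample original edges from a stream. The closest work is that of Sheng and Xiao [SX], who represent a solution by hashing and add clauses that check the representation. Algorithm R checks nothing. Instead, lemma 1 lets one random choice serve all minimal solutions at once, and no factor of $\log|S|$ or $\log k$ appears.

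## 3. Merging Without Bundles

Algorithm R increases the number of elements in an optimal solution, while the definition of a lossy kernel in [FLL] forbids the parameter to grow. For unweighted $d$-hitting set we now show that one draw per element is enough.

**Algorithm R′**

0) Find a solution $H_0$ with $k=|H_0|\le d\cdot\mathrm{opt}$. Let $m$ be the least power of two that is at least $192\,(6d/\varepsilon)^{2d-1}k$.

1) Choose a uniformly random map $h:S\to[m]$. Output the family $\{h(e):e\in F\}$.

Given a hitting set $B$ of this family:

2) IF $|B|\ge k$, THEN return $H_0$. Otherwise, prune $h^{-1}(B)$ to any minimal hitting set of $F$ and return it.

Lemma 1 alone would require $m/k$ to be exponential in $1/\varepsilon$. To do better we count the small pieces of minimal solutions. The proof is in the manner of the probabilistic proofs of Bollobás's set-pair inequality [Bo].

**Lemma 3:** Let $1\le j\le s$. At most $(6s/j)^{dj}$ sets $Q$ with $|Q|\le j$ are contained in a minimal hitting set of $F$ that has at most $s$ elements.

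**Proof:** For each such $Q$ fix a minimal hitting set $T_Q\supseteq Q$ with $|T_Q|\le s$. For each $v\in Q$, minimality gives a member of $F$ that meets $T_Q$ only in $v$. Let $U_Q$ be the union of these members, with $Q$ removed. Then $U_Q$ is disjoint from $T_Q$ and has at most $(d-1)j$ elements.

Put each element of $S$ into a set $Z$ independently with probability $p=j/(2s)$. Say that $Z$ *catches* $Q$ if $U_Q\subseteq Z$ and $T_Q\cap Z=\emptyset$. Since $1-p\ge4^{-p}$ for $p\le1/2$, this has probability at least $p^{(d-1)j}2^{-j}$.

Let $\Phi(Z)$ be the set of elements $v$ such that $e-Z=\{v\}$ for some $e\in F$. If $Z$ catches $Q$, then $Q\subseteq\Phi(Z)$ by the choice of $U_Q$. Also $\Phi(Z)\subseteq T_Q$, because $T_Q$ meets every member of $F$ outside $Z$. So if $Z$ catches anything then $|\Phi(Z)|\le s$, and $Z$ catches at most $\sum_{i\le j}\binom si\le(3s/j)^j$ sets. Taking expectations, the number of sets $Q$ is at most
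$$(3s/j)^j\,2^j\,(2s/j)^{(d-1)j}\le(6s/j)^{dj}.\qquad\square$$

**Theorem 2:** For unweighted $d$-hitting set with $d$ fixed, algorithm R′ produces $O(\mathrm{opt}/\varepsilon^{2d-1})$ elements, and $\mathrm{opt}'\le\mathrm{opt}$. It fails with probability at most $\frac13\,4^{-\lfloor\varepsilon\,\mathrm{opt}/d\rfloor}$.

**Proof:** The bound on $m$ follows from step 0. The image of a hitting set is a hitting set, so $\mathrm{opt}'\le\mathrm{opt}$. Put $r=\lfloor\varepsilon k/d\rfloor+1$, so that $\varepsilon k/d<r\le k$. Call a minimal hitting set $T$ *underpriced* if $|h(T)|<k$ and $|h(T)|\le|T|-r$.

Consider first sets $T$ of size $s>2k$. By lemma 1 there are at most $d^s$ of them. By lemma 2 with $j=\lceil s/2\rceil$, each is underpriced with probability at most $2^s(k/m)^{s/2}$. Since $m\ge64d^2k$, the total probability is at most $\sum_{s>2k}4^{-s}\le4^{-r}/12$.

Now suppose that an underpriced $T$ has at most $2k$ elements. List them in any order. Take $r$ elements whose images have occurred earlier in the list, together with the first element having each of those images. This gives $Q\subseteq T$ with $|Q|\le2r$ and $|h(Q)|\le|Q|-r$. For a fixed $Q$, lemma 2 bounds the probability of this by $\binom{2r}{r}(2r/m)^r\le(8r/m)^r$. By lemma 3 there are at most $(6k/r)^{2dr}$ choices of $Q$. The total probability is at most
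$$\Big[\,48\,(6k/r)^{2d-1}\,\frac km\,\Big]^r\le4^{-r}.$$
Since $k\ge\mathrm{opt}$, the two cases together are within the stated failure probability.

If no set is underpriced, then the returned set $H$ satisfies $|H|\le|B|+r-1\le|B|+\varepsilon\,\mathrm{opt}$. Hence
$$\frac{|H|}{\mathrm{opt}}\le\frac{|B|}{\mathrm{opt}'}+\varepsilon\le(1+\varepsilon)\frac{|B|}{\mathrm{opt}'}.\qquad\square$$

## 4. Exact Reductions

An unweighted instance on $O(k)$ elements can be written in $O(k^d)$ bits. In this section we ask whether that many bits suffice when no loss is allowed. They do without weights, and with weights they do not unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Throughout, $d$ is fixed and constants may depend on it.

**Definition:** The *decision problem* asks whether $F$ has a hitting set with at most $k$ elements and weight at most $b$. In the unweighted version, $b=k$. A *compression to $g(k)$ bits* is a randomized polynomial time algorithm that outputs at most $g(k)$ bits, together with a fixed language $L$ of any complexity. On each instance, with probability at least $2/3$, membership of the output in $L$ must give the correct answer.

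### 4.1. The unweighted problem

**Definition:** A set $T$ *satisfies* a pair of sets $(C,D)$ if $T$ meets $C$ or contains $D$. We call $C$ the *stem* of the pair.

The next lemma is a form of the standard sunflower reduction.

**Lemma 4:** In polynomial time one can find at most $(dk)^{d-1}$ pairs $(C_i,D_i)$, with $|C_i|\le d-1$ and $1\le|D_i|\le k+1$, such that a set of at most $k$ elements hits $F$ if and only if it satisfies every pair. The sets $D_i$ may use new elements.

**Proof:** Let $D^*$ consist of $k+1$ new elements. We process sets $C$ recursively, starting with $C=\emptyset$. Let $F_C=\{e-C:C\subseteq e\in F\}$, and choose a maximal subfamily of $F_C$ whose members are pairwise disjoint. If $\emptyset\in F_C$, or if the subfamily has more than $k$ members, output $(C,D^*)$. Otherwise let $U_C$ be the union of the subfamily. If $|C|=d-1$, then $F_C$ consists of the singletons of $U_C$, and we output $(C,U_C)$. If $|C|<d-1$, we process $C\cup\{v\}$ for each of the at most $dk$ elements $v\in U_C$.

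A hitting set that misses $C$ must hit $F_C$. If it has at most $k$ elements, this is impossible when we output $(C,D^*)$, and it requires all of $U_C$ when we output $(C,U_C)$. So it satisfies every pair.

Conversely, let $|T|\le k$ and let $T$ miss $e\in F$. Whenever the recursion continues from some $C\subseteq e$, the set $e-C$ meets $U_C$ by maximality. So the recursion outputs a pair with stem $C\subseteq e$. Its second set is either $D^*$ or contains the element of $e-C$. Thus $T$ does not satisfy it. □

Writing down each $D_i$ costs $O(k\log k)$ bits. So lemma 4 gives a compression to $O(k^d\log k)$ bits, even with integer weights polynomial in $k$. Without weights we can spend only $O(k)$ bits on each pair.

Number the elements occurring in the pairs from $1$ to $N=O(k^d)$, and put $r=\lceil k/\log k\rceil$. For the rest of section 4.1, a *solution* is a subset of $[N]$ that satisfies every pair.

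**Algorithm R″**

0) Compute the pairs of lemma 4. If a stem is empty, report that the answer is no.

1) For each $i$, draw $r$ independent uniform *samples* from $D_i$.

2) Choose a random function $f$ from sets of at most $k+1$ elements to strings of $\alpha k$ bits, under which any two distinct sets collide with probability $2^{-\alpha k}$. Here $\alpha$ is a large constant.

3) Output $k$, $N$, $f$, and for each $i$ the stem $C_i$, the samples, and $f(D_i)$.

For $f$ we use a random Toeplitz matrix over $GF(2)$, applied to a fixed-length encoding of the set. Its description has $O(k\log k)$ bits.

**Definition:** Let $|T|\le k$. A set $D$ is *near* $T$ if $|D|\le k+1$ and $|D-T|\le r$. Pair $i$ is *open* if $T$ does not satisfy it. An element $x\in D_i-T$ of an open pair is *visible* if $D_i$ is near $T$ or $x$ is one of the samples from $D_i$.

**Theorem 3:** Unweighted $d$-hitting set has a randomized compression to $O(k^d)$ bits.

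**Proof:** For bounded $k$ we solve the problem directly, so assume that $k$ is large. The output of algorithm R″ has $O(k^d)$ bits. Consider the following search, started at $T=\emptyset$.

- If no pair is open, accept. Otherwise, if $|T|=k$, abandon this branch.
- If some open pair $i$ has a visible element $x$, take the first such $i$ and $x$. Branch on adding to $T$ one element of $C_i\cup\{x\}$.
- Otherwise, take the first open pair $i$. Branch on adding to $T$ one element of $C_i$.

We first show that the search can be carried out from the output alone. The search tree has at most $d^{k+1}$ nodes. It depends on the samples but not on $f$. At most $2^k(N+1)^r=2^{O(k)}$ sets are near any one node. So for large $\alpha$, with probability at least $1-2^{-k}$, no set $D\ne D_i$ near a node of the tree has $f(D)=f(D_i)$, for any $i$.

In that case, trying all sets near $T$ either recovers $D_i$ or shows that $D_i$ is not near $T$, and hence not contained in $T$. This determines the open pairs and the visible elements. We let $L$ consist of the outputs on which the search, carried out in this way, accepts.

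An accepting search has found a solution with at most $k$ elements. For the converse, let $I$ be a solution of minimum size, and suppose $|I|\le k$. Call $T\subseteq I$ *stuck* if more than $r$ pairs are open and none has a visible element. For this to happen, every open $D_i$ must have more than $r$ elements outside $T$, and all its samples must fall in $T$. For a fixed $T$ this has probability at most
$$\Big(1-\frac r{k+1}\Big)^{r^2}\le e^{-r^3/(k+1)}\le4^{-k}.$$
So with probability at least $1-2^{-k}$, no subset of $I$ is stuck.

Assume this, and let the search be at a set $T\subseteq I$ with an open pair. Then $|T|<k$. We claim that one of the branches stays inside $I$. If there is a visible element $x$, then $I$ meets $C_i$ or contains $x$, since it satisfies pair $i$.

If there is none, then at most $r$ pairs are open. Adding to $T$ one element from each of their stems gives a solution. Since $I$ has minimum size, $|I-T|\le r$. But $D_i$ is not near $T$, so $D_i\not\subseteq I$, and $I$ must meet $C_i$. This proves the claim, and so the search accepts. □

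The last kind of branching is valid only for optimal solutions, which is all that the definition in [GP] asks. It is also the step that fails with weights, since the elements of a stem may be expensive.

### 4.2. Lower bounds

We make an instance look up one bit of a table. Weights allow the table to be larger by a factor of $\log k$.

**Definition:** Let $n=4^\ell$, where $\ell$ is a power of two, and let $t$ be $n^d$ or $n^d\ell$. A *lookup* consists of

- a Boolean circuit $\varphi$ with at most $\sqrt n$ inputs and gates,
- a $GF(2)$-linear map $h$ from its inputs to $\{0,1\}^{\log t}$, and
- a table $X\in\{0,1\}^t$.

Its answer is yes if there is an input $z$ with $\varphi(z)=1$ and $X_{h(z)}=1$.

**Lemma 5:** There is a constant $\kappa$ such that a lookup can be turned in polynomial time into an equivalent instance of the decision problem with $k=\kappa n$. For $t=n^d$ the instance is unweighted. For $t=n^d\ell$ its weights are $1$ and $k$, and every minimum weight hitting set has at most $k$ elements.

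**Proof:** We use the standard representation of a circuit with two-input gates by a graph. Each wire $x$ has two adjacent nodes $\langle x,0\rangle$ and $\langle x,1\rangle$. Each gate has four mutually adjacent nodes, one for each row of its truth table. A row is joined to the wire nodes that contradict it.

Let $V$ be the number of wires plus three times the number of gates. Every node cover has at least $V$ nodes. The covers with exactly $V$ nodes omit one node for each wire and each gate, and they correspond to the inputs $z$. The cover for $z$ omits $\langle x,\sigma\rangle$ exactly when wire $x$ has value $\sigma$. All edges of this graph are put into $F$.

Our circuits compute $O=\varphi(z)$, the address $h(z)$, and $O(n)$ indicator wires described below. The indicators of all values of a $(\log n)$-bit string take $O(n)$ gates, so $V=O(n)$.

*The unweighted case.* Read $h(z)$ as $(a_1,\dots,a_d)\in[n]^d$. Let wire $A(p,a)$ indicate that $a_p=a$. Add the set $\{\langle O,0\rangle\}$. For each address $(a_1,\dots,a_d)$ at which $X$ is zero, add the set
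$$\{\langle A(1,a_1),1\rangle,\dots,\langle A(d,a_d),1\rangle\}.$$
The cover for $z$ hits all of these exactly when $\varphi(z)=1$ and $X_{h(z)}=1$. Finally add $k-V$ singleton sets on new elements.

*The weighted case.* Read $h(z)$ as $(a,j,q)\in[n]^{d-1}\times[n]\times[\ell]$. Regard $X$ as a table of $\ell$-bit words $X(a,j)$, so that $X_{h(z)}$ is bit $q$ of $X(a,j)$. Call the values of $j$ *rows*, and divide them into blocks of $\ell$ consecutive rows. We use three kinds of indicator wires:

- $A(p,\cdot)$ as before, for $p\le d-1$;
- $E(j')$, indicating that $j'$ is in the block of $j$ and $j'\ne j$;
- $G(J,q')$, indicating that $J$ is the block of $j$ and $q'=q$.

There are $n$ wires of each of the last two kinds.

Give all nodes of the graph weight $k$. Add *light* elements of weight one: an element $y_0$, and an element $y(j,\omega)$ for each row $j$ and word $\omega\in\{0,1\}^\ell$. Add the following sets, for all values of their indices:

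1. $\{\langle A(1,a_1),1\rangle,\dots,\langle A(d-1,a_{d-1}),1\rangle,\ y(j,X(a,j))\}$;
2. $\{\langle E(j),1\rangle,\ y(j,\omega)\}$;
3. $\{\langle G(J,q),1\rangle,\ y(j,\omega)\}$, where $j\in J$ and bit $q$ of $\omega$ is one;
4. $\{\langle O,0\rangle,\ y_0\}$.

Each has exactly one light element, so the cover for $z$ determines which light elements are needed. Let $h(z)=(a,j,q)$. Each row outside the block of $j$ needs one element. Each row of that block other than $j$ needs all $2^\ell$ of its elements. Row $j$ needs the $2^{\ell-1}$ words whose bit $q$ is one, and also the word $X(a,j)$. This word is an additional element exactly when $X_{h(z)}=0$. The element $y_0$ is needed exactly when $\varphi(z)=0$. Put
$$\lambda=n-\ell+(\ell-1)2^\ell+2^{\ell-1}\le2n.$$
Then the number of light elements needed lies between $\lambda$ and $\lambda+2$. It equals $\lambda$ exactly when $\varphi(z)=1$ and $X_{h(z)}=1$.

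Choose $\kappa$ so that $k\ge V+\lambda+3$. One extra node of the graph then costs more than $\lambda+2$. So every minimum weight hitting set consists of the cover for some $z$ and the light elements it needs, and has at most $k$ elements. Take $b=kV+\lambda$. □

**Lemma 6:** Suppose that, for one of the two choices of $t$, lookups can be compressed to at most $t/1000-1$ bits for all large $n$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

The proof is in the appendix.

**Theorem 4:** For every $d\ge2$ there is a $\gamma>0$ such that the following hold unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

(a) No compression of unweighted $d$-hitting set uses at most $\gamma k^d$ bits for all large $k$.

(b) No compression of weighted $d$-hitting set uses at most $\gamma k^d\log k$ bits for all large $k$. This holds even if the weights are $1$ and $k$, and every optimal solution has at most $k$ elements.

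**Proof:** In lemma 5 we have $k^d=O(t)$ in the unweighted case and $k^d\log k=O(t)$ in the weighted case. So for small $\gamma$, lemma 5 followed by the compression meets the hypothesis of lemma 6. □

**Corollary 3:** Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no compression of weighted $d$-hitting set outputs instances of the decision problem with $o(k\log^{1/d}k)$ elements and integer weights of $O(k^{d-1})$ bits each. In particular, it cannot output unweighted instances on $O(k)$ elements.

**Proof:** An output with $m$ elements can be written in $O(m^d+mk^{d-1})=o(k^d\log k)$ bits, after its two budgets are capped at $m$ and at the total weight. □

### 4.3. Earlier lower bounds

Roy [Roy] excluded a deterministic linear-vertex kernel for feedback vertex set by proving a lower bound of $\Omega(k^2\log k)$ bits. We follow that plan of storing a table in the instance and gaining a logarithmic factor. In lemma 6, the pruning of a search tree with the help of a compression is the method of Fomin and Golovach [FG]. The use of statistical distance to handle two-sided error is due to Drucker [D]. What we add is the construction in lemma 5, which reads one bit of a word using sets of size two, and a combination of these methods that loses only a constant factor.

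To summarize, the branching structure behind the factor $d$ approximation also limits the number of minimal solutions. Because of this, $O(k)$ shared resources can stand in for all the elements, with a loss of $1+\varepsilon$. For answer-preserving reductions, polynomially bounded weights cost a factor of $\Theta(\log k)$ in size, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

We have not made algorithms R and R′ deterministic. Nor have we decided whether unweighted $d$-hitting set, for $d\ge3$, has an exact kernel with $O(k)$ elements. Theorem 3 shows that no lower bound on the size of randomized compressions can exclude one.

## 5. Appendix: From compressed lookups to proofs of unsatisfiability

We prove lemma 6 using two published results.

**Isolation** [VV]. In randomized polynomial time one can add constraints to a circuit with $s$ inputs so that, if it was satisfiable, it has exactly one satisfying input with probability $\Omega(1/s)$.

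**Certifying closeness** [SV], [F], [AH]. Consider pairs of circuits that sample distributions. There is a polynomial time verifier with polynomial advice that accepts some certificate when the statistical distance is at most $1/10$, and accepts none when it is at least $1/3$. Indeed, since $(1/3)^2>1/10$, this promise problem is in SZK, which is contained in $\mathrm{AM}\cap\mathrm{coAM}$, and $\mathrm{AM}\subseteq\mathrm{NP/poly}$.

It is enough to give a polynomial time verifier with advice that accepts some certificate for each unsatisfiable circuit, and accepts none for a circuit with exactly one satisfying input. To see this, repeat isolation polynomially many times. By a union bound, some choice of the random bits isolates an input of every satisfiable circuit of the given size at least once. Take these bits as advice, and demand a certificate for each of the resulting circuits. This puts unsatisfiability in $\mathrm{NP/poly}$.

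So let $\varphi$ be a circuit. Choose the least $n$ for which $\varphi$ is allowed in a lookup and the assumed bound on the compression holds. Doubling $\ell$ squares $n$, so $n$ and $t$ are polynomial in the size of $\varphi$.

Fix a linear map $h$. Choose the table $X$ uniformly, and let $Y$ be the compressed form of $(\varphi,h,X)$. For an address $i$, let $\Delta(h,i)$ be the statistical distance between the distributions of $Y$ given $X_i=0$ and given $X_i=1$. Circuits sampling these distributions can be built in polynomial time. We need two facts.

1. If $z$ is the only satisfying input of $\varphi$, then $\Delta(h,h(z))\ge1/3$. The answer to the lookup is then $X_{h(z)}$. So $Y\in L$ has probability at least $2/3$ under one condition and at most $1/3$ under the other.

2. For every $\varphi$ and $h$, at most $t/5$ addresses have $\Delta(h,i)>1/10$. By Pinsker's inequality, the mutual information between $X_i$ and $Y$ is at least $\Delta(h,i)^2/2$ bits. The $X_i$ are independent, so these mutual informations sum to at most the entropy of $Y$, which is at most $t/1000$. Hence $\sum_i\Delta(h,i)^2\le t/500$.

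The verifier keeps a list of prefixes of inputs, starting with the empty prefix. In round $p$ it extends every prefix by one bit in both ways, to length $p$. Then, as long as the list has at least $t/2$ members, the certificate must supply

- a member $x$ of the list,
- a linear map $h$ depending only on the first $p$ input bits, and
- a certificate of closeness for the two distributions defining $\Delta(h,h(x))$.

The verifier checks these and deletes $x$. After the last round it accepts if no member of the list satisfies $\varphi$. The list never has more than $t$ members, so the certificate and the running time are polynomial.

If $\varphi$ has exactly one satisfying input $z$, then by fact 1 no prefix of $z$ can be deleted, and the verifier rejects.

If $\varphi$ is unsatisfiable, we must show that a deletion is always available. Take any $t/2$ members of the list. Under a random linear map each two of them collide with probability $1/t$, so some $h$ has fewer than $t/8$ colliding pairs. This $h$ takes more than $3t/8$ distinct values on the list. By fact 2, some member $x$ has $\Delta(h,h(x))\le1/10$, and it can be deleted. So some certificate is accepted. □
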